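\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vb}{\bar v}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\title{Analysis of Scaled Limited-Memory BFGS with Any Number of Updates
on a Class of Nonsmooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Asl and Overton proved that scaled L-BFGS with one stored update can stall on
the function $f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)}$, which is unbounded below,
when $a^2\ge 3(n-1)$. We analyze the method with any number of updates $m$. For
$m\ge2$ we show that no Armijo-Wolfe line search leads to failure, from any
starting point, if $a^2\le(4m-1)(n-1)$. If $a^2\ge(4m+5)(n-1)$ and the Armijo
parameter is at most $1/(5m^2)$, an explicit Armijo-Wolfe line search leads to
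failure from every starting point. Whether failure is independent of the line
search turns out to depend on the parity of $m$. For odd $m$ and large $a$, the
method fails from every starting point with every Armijo-Wolfe line search that
also enforces the Goldstein condition; for every even $m$ this statement is
false. Finally, we consider the standard bracketing line search. For every $m$,
the Hausdorff dimension of the set of failing starting points tends to $n$ as
$a\to\infty$. Nevertheless, once $m$ exceeds a bound depending only on the
Armijo parameter, this set has measure zero for every $a$.
\end{abstract}

\section{Introduction}

The limited memory BFGS method with $m$ updates (L-BFGS-$m$) \cite{LN89},
\cite[Sec.~7.2]{NW06} was designed for smooth problems, but it is often applied
to nonsmooth ones. In this paper we determine how the number of updates affects
its behavior on the convex function
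\begin{equation}\label{fdef}
f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)},\qquad a>0,\quad n\ge2 .
\end{equation}
Since $f$ is unbounded below, a method \emph{fails} if it runs forever with
function values that are bounded below. Otherwise it \emph{succeeds}.

For full BFGS the question is settled. Following the study of nonsmooth BFGS by
Lewis and Overton \cite{LO13}, Xie and W\"achter \cite{XW17} showed that on
\eqref{fdef} it finds a direction of unboundedness in finitely many iterations;
see also \cite{LZ15}. This does not extend to all convex functions: Xie
\cite{Xie26} recently gave a polyhedral function with four pieces on which full
BFGS, started at a particular point, converges to a nonstationary point.

Asl and Overton \cite{AO21} analyzed L-BFGS-1 on \eqref{fdef}, with the
customary scaling of the initial matrix. Assuming $a\ge2\sqrt{n-1}$, they proved
that it fails from every starting point in two situations: when the Armijo
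parameter is not too small relative to $a$ \cite[Theorem 3.8]{AO21}, and when
all steplengths after the first are at most $2$ \cite[Theorem 3.11]{AO21}. The
second situation covers the bracketing line search of \cite{LO13}. In
\cite{AO26} they weakened the assumption to $a\ge\sqrt{3(n-1)}$, and proved that
L-BFGS-1 without scaling always succeeds. For $m\ge2$ their evidence is
experimental. It suggests that scaled L-BFGS-$m$ always fails once $a$ passes a
threshold that grows with $m$ \cite[Sec.~4]{AO21}, \cite[Sec.~2.3]{AO20}.

The analysis for $m=1$ relies on the fact that the slopes of the search
directions obey a scalar recurrence in which the steplengths do not appear. For
$m\ge2$ the slopes depend on the recent steplengths, and they need not converge.
We therefore treat three questions separately: for which $a$ failure is
possible, when it occurs for a whole class of line searches, and how often it
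occurs with the standard line search.

The paper is organized as follows. In \S\ref{sec:method} we reduce scaled
L-BFGS-$m$ to a recurrence with delay. In \S\ref{sec:threshold} we show that,
for a small Armijo parameter, the value of $a^2/(n-1)$ at which failure becomes
possible lies between $4m-1$ and $4m+5$. The lower bound also shows that the
constant $3$ in \cite{AO26} is optimal. In \S\ref{sec:parity} we extend both
failure theorems of \cite{AO21} to every odd $m$, for large $a$ and line searches
that exclude very short steps, and we show that this extension is false for
every even $m$. In \S\ref{sec:bracket} we estimate the measure and the dimension
of the set of failing starting points for the bracketing line search. Concluding
remarks are in \S\ref{sec:conclude}, and the longer proofs are in the
appendices.

\section{The Scaled L-BFGS-$m$ Method}\label{sec:method}

Fix $0<c_1<c_2<1$ and write $g_k=\nabla f(x_k)$. The Armijo and Wolfe conditions
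on a steplength $t>0$ along a descent direction $d_k$ are
\begin{gather}
f(x_k+td_k)\le f(x_k)+c_1t\,g_k^Td_k,\label{armijo}\\
\nabla f(x_k+td_k)\text{ exists and }
\nabla f(x_k+td_k)^Td_k\ge c_2\,g_k^Td_k.\label{wolfe}
\end{gather}

\medskip\noindent\textbf{Algorithm 1 (L-BFGS-$m$ with scaling).}
Given $x_0$ with $x_0^{(1)}\neq0$, set $d_0=-g_0$. For $k=1,2,\ldots$:
\begin{enumerate}
\item Choose $t_{k-1}$ satisfying the Armijo and Wolfe conditions along
$d_{k-1}$. If there is no such steplength, terminate.
\item Set $s_{k-1}=t_{k-1}d_{k-1}$, $x_k=x_{k-1}+s_{k-1}$ and
$y_{k-1}=g_k-g_{k-1}$.
\item Set $H=(s_{k-1}^Ty_{k-1}/y_{k-1}^Ty_{k-1})I$. For
$j=\max(0,k-m),\ldots,k-1$, replace $H$ by
\[
V_j^THV_j+\frac{s_js_j^T}{s_j^Ty_j},\qquad\text{where }
V_j=I-\frac{y_js_j^T}{s_j^Ty_j}.
\]
\item Set $H_k=H$ and $d_k=-H_kg_k$.
\end{enumerate}
Termination means that $f$ is unbounded below along the last direction, and it
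counts as success. By symmetry we assume $x_0^{(1)}>0$. The Wolfe condition
forces $x_k^{(1)}$ to change sign at every step. Define
\[
\nu=\sqrt{n-1},\qquad \eps=\frac{n-1}{a^2},\qquad p_k=|x_k^{(1)}|,\qquad
\sigma_k=|s_k^{(1)}|=p_k+p_{k+1}.
\]
As in \cite[Sec.~2]{AO21}, all gradients and steps lie in the plane with
orthonormal basis $[1,0,\ldots,0]^T$, $\nu^{-1}[0,1,\ldots,1]^T$, and $H_k$ maps
this plane to itself. In this basis $g_k=[(-1)^ka,\ \nu]^T$, and $y_k$ is a
multiple of $[1,0]^T$.

The next lemma describes $d_k$ by a normalized slope $u_k$. Throughout, we put
$u_j=0$ for $j<0$ and
\[
v_j=u_j+u_{j-1},\qquad D_0=a,\qquad
D_k=\tfrac12\sigma_{k-1}(1-u_{k-1})\quad(k\ge1).
\]

\begin{lemma}\label{lem:rec}
Suppose that Algorithm 1 reaches $x_k$. If $u_{k-1}\ge1$, it terminates there.
Otherwise $d_k=-D_k[(-1)^k,\ au_k/\nu]^T$, where $u_k$ is determined by
\begin{equation}\label{rec}
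v_k(1-u_{k-1})=E_k:=\eps+u_{k-m}^2+G_k,\qquad
G_k:=\sum_{j=1}^{m-1}\omega_{k,j}\,v_{k-j}^2 .
\end{equation}
Here $\omega_{k,j}=1$ for $j\ge k$, and
\begin{equation}\label{omega}
\omega_{k,j}=\frac{\sigma_{k-j-1}}{\sigma_{k-1}}
=\prod_{i=k-j}^{k-1}\frac{2}{t_i(1-u_{i-1})}\qquad\text{for }j<k.
\end{equation}
\end{lemma}

\begin{proof}
For $k=0$, \eqref{rec} gives $u_0=\eps$, which agrees with $d_0=-g_0$. Let
$k\ge1$ and assume the result for smaller indices. For $j<k$ we have
$\sigma_j=t_jD_j$, which gives the product in \eqref{omega}. Put
$b_j=(-1)^jau_j/\nu$ and $\gamma_j=\sigma_j/(2a)$, and define
\[
H(\gamma,b,w)=\gamma\begin{bmatrix}1&b\\b&b^2\end{bmatrix}
+\begin{bmatrix}0&0\\0&w\end{bmatrix}.
\]
Since $s_j$ is parallel to $[1,b_j]^T$ and $s_j^Ty_j=2a\sigma_j$, we have
\[
V_j=\begin{bmatrix}0&-b_j\\0&1\end{bmatrix},\qquad
\frac{s_js_j^T}{s_j^Ty_j}=H(\gamma_j,b_j,0).
\]
So the $j$th update maps $H(\gamma,b,w)$ to
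$H(\gamma_j,b_j,w+\gamma(b_j-b)^2)$. The initial matrix is
$H(\gamma_{k-1},0,\gamma_{k-1})$. Hence $H_k=H(\gamma_{k-1},b_{k-1},w_k)$ where,
with $l=\max(0,k-m)$,
\[
w_k=\gamma_{k-1}(1+b_l^2)+\sum_{j=l}^{k-2}\gamma_j(b_{j+1}-b_j)^2
=\frac{\gamma_{k-1}E_k}{\eps}.
\]
Multiplying by $g_k$ gives
\[
-d_k=\Big[(-1)^kD_k,\ \
\frac a\nu\big(\tfrac12\sigma_{k-1}E_k-D_ku_{k-1}\big)\Big]^T .
\]
If $u_{k-1}\ge1$, then $D_k\le0$, so no step along $d_k$ changes the sign of
$x^{(1)}$. Otherwise $D_k>0$, and factoring it out gives \eqref{rec}.
\end{proof}

By induction, \eqref{rec} gives $v_k>0$ and $u_k>-u_{k-1}>-1$, and therefore
$v_k\ge E_k/2\ge\eps/2$. In an infinite run we also have $u_k<1$, so that
$E_k<(1+u_{k-1})(1-u_{k-1})$. Thus, \emph{in an infinite run}, for all $k\ge0$,
\begin{equation}\label{bounds}
|u_k|<1,\qquad \eps/2\le v_k<2,\qquad 1-u_k\ge\eps/2,\qquad E_k<1 .
\end{equation}
Subtracting consecutive instances of \eqref{rec} gives, for $k\ge1$,
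\begin{equation}\label{diff}
(v_k-v_{k-1})(1-u_{k-1})
=(u_{k-1}^2-u_{k-2}^2)+(u_{k-m}^2-u_{k-m-1}^2)+G_k-G_{k-1}.
\end{equation}
We will often use the fact that $v_k-v_{k-1}=u_k-u_{k-2}$.

\subsection{The Armijo-Wolfe Steps}

Let $u_{k-1}<1$. The ray from $x_k$ along $d_k$ meets the hyperplane $x^{(1)}=0$
at the steplength $z_k=p_k/D_k$. The derivative of $f$ along the ray is
$-aD_k(1+u_k)$ before this point and $aD_k(1-u_k)$ after it. So \eqref{wolfe}
holds if and only if $t>z_k$ and $u_k\le(1+c_2)/(1-c_2)$. For $t_k>z_k$,
\begin{equation}\label{decrease}
f(x_k)-f(x_{k+1})=a\big((1+u_k)\sigma_k-2p_{k+1}\big),\qquad
-g_k^Ts_k=a(1+u_k)\sigma_k .
\end{equation}
Hence \eqref{armijo} is equivalent to $p_{k+1}\le(1-\varphi_k)\sigma_k$, where
\[
\varphi_k=1-\tfrac12(1-c_1)(1+u_k).
\]
If $u_k<1$, then $0<\varphi_k<1$, and the Armijo-Wolfe steplengths are exactly
those satisfying
\begin{equation}\label{window}
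\varphi_kt\le z_k<t .
\end{equation}

\begin{lemma}\label{lem:fail}
Consider an infinite run of Algorithm 1.
\begin{enumerate}
\item[(a)] It fails if and only if $\sum_k\sigma_k<\infty$. In that case $x_k$
converges to a point $\bar x$ with $\bar x^{(1)}=0$.
\item[(b)] If $k\ge1$ and $\psi:=(1-c_1)(1+v_k/2)\le1$, then
$p_{k+1}\le\psi\,p_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the run fails, then $\sum(1+u_k)\sigma_k<\infty$ by \eqref{armijo} and
\eqref{decrease}. Since $p_k\le\min(\sigma_{k-1},\sigma_k)$,
\[
2p_k\le(2+v_k)p_k\le(1+u_k)\sigma_k+(1+u_{k-1})\sigma_{k-1}.
\]
So $\sum p_k$ and $\sum\sigma_k$ converge. Conversely, if $\sum\sigma_k<\infty$,
then $p_k\to0$, and $\sum\|s_k\|<\infty$ because $|u_k|<1$.

(b) The numbers $\xi=1-\varphi_k$ and $\xi'=1-\varphi_{k-1}$ have sum $\psi$, so
$\xi\xi'\le\psi^2/4$. The Armijo conditions at iterations $k-1$ and $k$ give
\[
\frac{p_{k+1}}{p_{k-1}}\le\frac{\xi\xi'}{(1-\xi)(1-\xi')}
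=\frac{\xi\xi'}{1-\psi+\xi\xi'}
\le\Big(\frac{\psi}{2-\psi}\Big)^2\le\psi.\qedhere
\]
\end{proof}

\section{Failure of Scaled L-BFGS-$m$}

\subsection{The Threshold $a\approx2\sqrt{m(n-1)}$}\label{sec:threshold}

If all the weights $\omega_{k,j}$ equal one, a constant solution $u$ of
\eqref{rec} satisfies $(4m-1)u^2-2u+\eps=0$, which requires $\eps\le1/(4m-1)$.
In an actual run the weights may vary irregularly, and some may be less than
one. However, their logarithms telescope, and this is enough to show that no
line search can do better than the constant solution.

\begin{theorem}\label{thm:success}
Suppose that $m\ge2$ and $a^2\le(4m-1)(n-1)$, or that $m=1$ and $a^2<3(n-1)$.
Then Algorithm 1 succeeds from every starting point, with every Armijo-Wolfe
line search.
\end{theorem}

\begin{proof}
Suppose that a run fails. Then \eqref{bounds} holds and $\sigma_k\to0$. Put
\[
\mu=\frac1{4m-1}\le\eps,\qquad\theta=\frac{1+\mu}{2(1-\mu)},\qquad
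\theta'=\frac{2\mu}{1-\mu}.
\]
These satisfy $\theta+(m-1)\theta'=1$ and $1-2(m-1)\theta'=\theta'$. Dividing
\eqref{rec} by $2\mu(1-\mu)$ turns its right-hand side into a convex
combination:
\[
\frac{v_k}{2\mu}\cdot\frac{1-u_{k-1}}{1-\mu}
=\theta\,\frac{\eps+u_{k-m}^2}{\mu+\mu^2}
+\theta'\sum_{j=1}^{m-1}\omega_{k,j}\Big(\frac{v_{k-j}}{2\mu}\Big)^2 .
\]
Take logarithms, use concavity, and sum over $k=m,\ldots,N$. By \eqref{bounds},
the logarithms of $v_k$, $1-u_k$ and $\eps+u_k^2$ are bounded, so shifting their
indices changes the sums by $O(1)$ as $N\to\infty$. With
$W_N=\sum_{k=m}^N\sum_{j=1}^{m-1}\log\omega_{k,j}$, we obtain
\begin{equation}\label{logsum}
\theta'W_N\le\sum_{k=m}^N\Big(\theta'\log\frac{v_k}{2\mu}
+\log\frac{1-u_k}{1-\mu}-\theta\log\frac{\eps+u_k^2}{\mu+\mu^2}\Big)+O(1).
\end{equation}
We bound the right-hand side using
\[
\theta'\log\frac{v_k}{2\mu}\le\frac{u_k+u_{k-1}-2\mu}{1-\mu},\qquad
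\frac{\eps+u_k^2}{\mu+u_k^2}\ge\frac{1+\eps}{1+\mu}.
\]
With $h(u)=2u/(1-\mu)+\log(1-u)-\theta\log(\mu+u^2)$, \eqref{logsum} then gives
\begin{equation}\label{logsum2}
\theta'W_N+\theta N\log\frac{1+\eps}{1+\mu}
\le\sum_{k=m}^N\big(h(u_k)-h(\mu)\big)+O(1).
\end{equation}
Now
\[
h'(u)=\frac{(\mu-u)(2u^2-2u+1+\mu)}{(1-\mu)(1-u)(\mu+u^2)},
\]
and the quadratic factor in the numerator is positive. So $h\le h(\mu)$ on
$(-1,1)$, and the right-hand side of \eqref{logsum2} is bounded above.

The left-hand side, however, tends to $+\infty$. If $m=1$, this holds because
$W_N=0$ and $\eps>\mu$. If $m\ge2$, it holds because $\eps\ge\mu$ and, for
each $j$,
\[
\sum_{k=m}^N\log\omega_{k,j}
=\sum_{i=m-j-1}^{m-2}\log\sigma_i-\sum_{i=N-j}^{N-1}\log\sigma_i\to+\infty .
\]
This is a contradiction.
\end{proof}

Theorem \ref{thm:success} is sharp up to an additive constant. When $u_k<1$, the
exact minimizer of $f$ along the ray is at the steplength $z_k$. It suffices to
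overshoot it by a fixed factor.

\begin{theorem}\label{thm:failure}
Let $m\ge2$, $c_1\le1/(5m^2)$ and $a^2\ge(4m+5)(n-1)$. From every starting
point, the steplengths $t_k=2z_k/(1+c_1)$ satisfy the Armijo and Wolfe
conditions for all $k$, and Algorithm 1 with these steplengths converges to a
non-optimal point. For even $m$, the condition $a^2\ge(4m+1)(n-1)$ suffices.
\end{theorem}

\begin{proof}
See Appendix \ref{app:failure}.
\end{proof}

The common choice $c_1=10^{-4}$ meets the assumption for all $m\le44$.

\subsection{Dependence on the Parity of $m$}\label{sec:parity}

We next ask when failure occurs regardless of how the steps are chosen. For
$m\ge2$, \eqref{rec} and \eqref{omega} show that one sufficiently small
steplength produces a slope larger than one. Such steps must therefore be
excluded. The classical way to exclude short steps is the Goldstein condition
\cite[Sec.~3.1]{NW06}, which we write as
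\begin{equation}\label{gold}
f(x_k+td_k)\ge f(x_k)+(1-2\tau)\,t\,g_k^Td_k,\qquad 0<\tau<\tfrac12(1-c_1).
\end{equation}
By \eqref{decrease}, it is equivalent to $p_{k+1}\ge\tau(1+u_k)\sigma_k$. In
particular, Armijo-Wolfe steps satisfying \eqref{gold} exist whenever $|u_k|<1$.

\begin{theorem}\label{thm:odd}
Let $m$ be odd, let $0<\tau\le1$, and assume that
\[
a\ge4(K+2)\sqrt{n-1},\qquad\text{where }K=\sum_{j=1}^{m-1}(3/\tau)^j .
\]
Run Algorithm 1 from any starting point with any Armijo-Wolfe line search such
that either every step satisfies \eqref{gold}, or every steplength $t_k$ with
$k\ge1$ is at least $\tau$. Then the algorithm does not terminate. If in
addition
\[
\text{(i)}\ \ a^2>\Big(\frac1{c_1}-1\Big)(n-1)\qquad\text{or}\qquad
\text{(ii)}\ \ t_k\le2\ \text{ for all }k\ge1,
\]
then it converges to a non-optimal point.
\end{theorem}

\begin{proof}
Put $\vb=2\eps$, $L=(2K+2)\vb$ and $U=L+\vb$. The assumption on $a$ gives
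$U<1/8$ and
\begin{equation}\label{small}
U^2+U\vb+K\vb^2=(4K^2+15K+12)\vb^2\le16(K+2)^2\eps^2\le\eps .
\end{equation}
We show by induction that $v_k\le\vb$ and $u_k\ge-L$. This is clear for $k\le0$.
Assume it for all indices below $k$, so that $|u_j|\le U$ for $j<k$.

If \eqref{gold} is enforced, then for $1\le i<k$,
\[
t_i>z_i=\frac{2p_i}{\sigma_{i-1}(1-u_{i-1})}
\ge2\tau\,\frac{1+u_{i-1}}{1-u_{i-1}}\ge\tau .
\]
So under either assumption on the line search, each factor in \eqref{omega} is
at most $3/\tau$. Hence $G_k$ and $G_{k-1}$ lie in $[0,K\vb^2]$. By \eqref{rec}
and \eqref{small},
\[
v_k(1-U)\le\eps+U^2+K\vb^2\le\vb(1-U),
\]
so $v_k\le\vb$.

If $u_{k-2}\ge\vb-L$, then $u_k=u_{k-2}+v_k-v_{k-1}\ge-L$. Otherwise
$u_{k-2}<-(2K+1)\vb$. In this case, since $v_{k-1}\ge\eps/2=\vb/4$,
\[
u_{k-1}^2-u_{k-2}^2=v_{k-1}(v_{k-1}-2u_{k-2})>K\vb^2 .
\]
Because $m$ is odd, $k-m-1$ has the same parity as $k-2$. Since
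$|u_j-u_{j-2}|\le\vb$ and $K\ge m-1$, it follows that
$u_{k-m-1}\le u_{k-2}+(m-1)\vb/2<0$. Therefore
\[
u_{k-m}^2-u_{k-m-1}^2=v_{k-m}(v_{k-m}-2u_{k-m-1})\ge0 .
\]
So the right-hand side of \eqref{diff} is positive, and $u_k>u_{k-2}\ge-L$. This
completes the induction. Since $|u_k|\le U<1$ for all $k$, the algorithm does
not terminate.

Condition (i) says that $(1-c_1)(1+\eps)<1$. Since $v_k\le2\eps$, Lemma
\ref{lem:fail}(b) then shows that $p_k\to0$ geometrically. Under (ii) we have
$\sigma_k\le(1-u_{k-1})\sigma_{k-1}$, and so
\[
\sigma_{k+1}\le(1-u_k)(1-u_{k-1})\sigma_{k-1}
\le(1-v_k/2)^2\sigma_{k-1}\le(1-\eps/4)^2\sigma_{k-1}.
\]
In both cases Lemma \ref{lem:fail}(a) applies.
\end{proof}

For odd $m$, the first two terms on the right of \eqref{diff} both damp the
difference between the even and the odd slopes. For even $m$ they nearly cancel,
and the line search can build up this difference gradually. As a result, no
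lower bound on $a$ makes Theorem \ref{thm:odd} true for even $m$.

\begin{theorem}\label{thm:even}
Let $m$ be even. There are $\tau>0$ and $a_0$, depending only on $m,c_1,c_2$,
with the following property. For every $a\ge a_0\sqrt{n-1}$, some run of
Algorithm 1 terminates although all its steps satisfy both \eqref{gold} and
$\tau\le t_k\le1$. The steps of this run are those chosen by Algorithm 2 below.
\end{theorem}

\begin{proof}
See Appendix \ref{app:even}.
\end{proof}

\subsection{Results for the Bracketing Line Search}\label{sec:bracket}

We now turn to the line search of \cite{LO13}, which was used in the experiments
of \cite{AO21}.

\medskip\noindent\textbf{Algorithm 2 (bracketing line search).}
Set $\alpha=0$, $\beta=\infty$, $t=1$, and repeat:
\begin{enumerate}
\item If \eqref{armijo} fails, set $\beta=t$. Otherwise, if \eqref{wolfe} fails,
set $\alpha=t$. Otherwise, return $t$.
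\item Set $t=(\alpha+\beta)/2$ if $\beta<\infty$, and $t=2\alpha$ if not.
\end{enumerate}
Let $F\subset\R^n$ be the set of starting points from which Algorithm 1 fails
with this line search. The steplengths depend on $x_0$ only through $p_0$, so we
study the dependence on $p_0$. This is in the spirit of the analysis of BFGS on
$|x|$ in \cite{LO13}.

Let $|u_k|<1$. Each possible output $t$ arises from a unique sequence of trials,
and so has a well-defined final bracket $(\alpha,\beta)$. By \eqref{window}, the
search returns $t$ if and only if $z_k$ belongs to the interval
\begin{equation}\label{cell}
\big[\max(\alpha,\varphi_kt),\ \min(t,\varphi_k\beta)\big).
\end{equation}
If this interval is nonempty, we call it the \emph{cell} of $t$.

A \emph{cylinder} of depth $k\ge1$ is a nonempty set $I$ consisting of all $p_0$
for which $t_0,\ldots,t_{k-1}$ take prescribed values, with
$u_0,\ldots,u_{k-1}<1$. Its \emph{children} are obtained by also prescribing
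$t_k$. By Lemma \ref{lem:rec}, the quantities $\sigma_0,\ldots,\sigma_{k-1}$,
$u_0,\ldots,u_k$ and $D(I):=D_k$ are constant on $I$. Since
$p_{j+1}=\sigma_j-p_j$, we have $p_k=\pm p_0+\text{const}$ on $I$. So $I$ is an
interval, the values of $z_k$ on $I$ form an interval $J(I)$, and their lengths
satisfy $|I|=D(I)\,|J(I)|$. There are countably many cylinders. Also,
\begin{equation}\label{zmap}
z_{k+1}=\frac{2(1-z_k/t_k)}{1-u_k}\le
Z_{k+1}:=\frac{2(1-\varphi_k)}{1-u_k}=(1-c_1)\frac{1+u_k}{1-u_k}.
\end{equation}

When $u_k=0$ we have $\varphi_k=(1+c_1)/2$ and $Z_{k+1}=1-c_1$. We may therefore
fix $\bar u\in(0,1/2]$ and $\lambda<1$, depending only on $c_1$, such that for
$|u_k|\le\bar u$ the number $\varphi_k$ stays in a compact subset of $(1/2,1)$,
the number $Z_{k+1}$ stays in a compact subset of $(0,1)$, and
\begin{equation}\label{lambda}
(1+\bar u)(3+\varphi_k)/4\le\lambda .
\end{equation}
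Call a cylinder of depth $k$ \emph{tame} if $|u_{k-1}|,|u_k|\le\bar u$, and
\emph{full} if $J(I)=(0,Z_k]$.

For a tame cylinder, $J(I)\subset(0,1)$, so $t_k\le1$ and $|I|\le D(I)$. The
cell of a power of two $t\le1$ is then $[\varphi_kt,t)$, and if $J(I)$ contains
this cell, the corresponding child is full. In particular, a full tame cylinder
has a full child for every power of two $t\le(1-c_1)/3$. The cylinder defined by
$t_0=1$ is also full.

\begin{lemma}\label{lem:return}
Let $I$ be a tame cylinder. Form its children, their children, and so on, but do
not subdivide a proper descendant that is full or is not tame. Call these
undivided descendants the \emph{leaves} of $I$, and call the remaining
cylinders, including $I$, \emph{inner}. Then
\[
\sum_{I'\ \mathrm{inner}}D(I')\le C\,D(I),
\]
where $C$ depends only on $c_1$. Consequently almost every point of $I$ lies in
a leaf.
\end{lemma}

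\begin{proof}
See Appendix \ref{app:return}.
\end{proof}

The first consequence is that the standard method fails on a large set, for
every number of updates and every Armijo parameter.

\begin{theorem}\label{thm:dim}
Let $m\ge2$ and $0<s<1$. There is a number $a_0$, depending only on $m,c_1,s$,
such that $F$ has Hausdorff dimension at least $n-1+s$ whenever
$a\ge a_0\sqrt{n-1}$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:dim}.
\end{proof}

The second is that large dimension cannot in general be replaced by positive
measure. This contrasts with the case $m=1$, where $F$ contains every admissible
starting point when $a^2\ge3(n-1)$ \cite{AO26}.

\begin{theorem}\label{thm:null}
Let $m\ge2$ and $a>0$, and use Algorithm 2 in Algorithm 1.
\begin{enumerate}
\item[(a)] The starting points whose run is infinite with
$\limsup_k|u_k|<\bar u$ form a set of Lebesgue measure zero.
\item[(b)] There is an integer $m_0$, depending only on $c_1$, such that for
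$m\ge m_0$ the algorithm terminates from almost every starting point. In
particular, $F$ has measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $S$ be the corresponding Borel set of values $p_0$. Applying Lemma
\ref{lem:return} to each tame cylinder shows that almost every point of $S$ lies
in infinitely many full tame cylinders. Their lengths tend to zero, because
$D_{k+1}\le\frac34D_k$ along tame cylinders.

In a full tame cylinder of depth $k$, consider the points with
$z_k\le\eps^2/8$. They make up a proportion at least $\min(1,\eps^2/8)$ of the
cylinder. For these points $t_k\le2z_k\le\eps^2/4$, so
\[
E_{k+1}\ge\omega_{k+1,1}v_k^2\ge v_k^2/t_k\ge1 .
\]
By \eqref{bounds} they do not belong to $S$. So almost no point of $S$ is a
density point of $S$, and $S$ is null by the Lebesgue density theorem.

(b) Consider an infinite run, and put $M_k=\max(p_k,p_{k+1})$. Let $k\ge1$. If
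$t_k\le1$, then $\sigma_k\le D_k<\sigma_{k-1}$, so $p_{k+1}<p_{k-1}$. If
$t_k>1$, then Algorithm 2 has $t_k\le2\alpha\le2z_k$, so $p_{k+1}\le p_k$. Thus
$M_k$ is nonincreasing. Since $M_k\le\sigma_k\le2M_k$, all the weights
$\omega_{k,j}$ are at least $1/2$. The inequality $E_{k+m-1}<1$ now gives
\[
\sum_{i=k}^{k+m-2}v_i^2<2,\qquad
v_k^2<\frac{\sigma_{k+m-2}}{\sigma_{k-1}}\le\frac{2M_{k+m-2}}{M_{k-1}} .
\]
Choose $\lfloor(m-1)/2\rfloor$ disjoint pairs $(i,i+1)$ among the indices
$k,\ldots,k+m-2$. By the first inequality, all but at most $2/c_1^2$ of these
pairs have $v_i,v_{i+1}\le c_1$. For each such pair, Lemma \ref{lem:fail}(b)
gives $M_{i+1}\le(1-c_1/2)M_{i-1}$. So for all $k\ge1$,
\[
v_k^2\le\delta_m:=2(1-c_1/2)^{\lfloor(m-1)/2\rfloor-2/c_1^2}.
\]
It follows that $u_k^2\le E_{k+m}\le2v_{k+m}\le2\sqrt{\delta_m}$. Choose $m_0$
so that $2\sqrt{\delta_m}<\bar u^2$ for $m\ge m_0$. Then every infinite run
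starts in the null set of part (a).
\end{proof}

\section{Concluding Remarks}\label{sec:conclude}

We have shown that failure of scaled L-BFGS-$m$ on \eqref{fdef} becomes
possible, for a small Armijo parameter, when $a$ is close to $2\sqrt{m(n-1)}$.
For sufficiently large $a$ and odd $m$, failure is unavoidable with a line search
that enforces the Goldstein condition. With the bracketing line search it occurs
on a set of nearly full dimension for every $m$, and this set is null when $m$
is large. All these statements concern exact arithmetic. The experiments in
\cite{AO21} record a failure when rounding errors stop the line search, so they
cannot distinguish an infinite run from one that would terminate much later.

Some questions remain. We have not closed the gap between $4m-1$ and $4m+5$. The
bound on $a$ in Theorem \ref{thm:odd} is not optimized, and for $m=1$ the bound
in \cite{AO26} is better. Finally, the number $m_0$ produced by our proof is
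very large when $c_1$ is small, and we do not know whether $F$ is null for all
$m\ge2$ and all $c_1$. By Theorem \ref{thm:null}(a), a counterexample would need
slopes that return infinitely often to a size bounded below independently
of $a$.

\appendix

\section{Proof of Theorem \ref{thm:failure}}\label{app:failure}

Put $\rho=(1+c_1)/(1-c_1)$, $\kappa=\sum_{j=0}^{m-1}\rho^j$,
$\eta=\rho^{m-1}-1$ and $\vb=2\eps$. Since $(2m-2)(2m+3)\le5(m^2-1)$, the
assumption on $c_1$ gives
\[
(m-1)\log\rho\le\frac{2(m-1)c_1}{1-c_1^2}\le\frac1{2m+3}
\le\log\Big(1+\frac1{2m+2}\Big).
\]
So $\eta\le1/(2m+2)$. By convexity of $j\mapsto\rho^j$, we get
$\kappa\le m+m\eta/2<m+1/4$. The assumptions on $a$ therefore imply
$4\kappa\eps\le1$ for even $m$, and $4(\kappa+1)\eps\le1$ for odd $m$.

We prove by induction that $u_k\ge0$ and $v_k\le\vb$. This is enough. Indeed, it
gives $u_k\le\vb<1$ and $\varphi_k\le(1+c_1)/2$, so the proposed step satisfies
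\eqref{window}. Moreover $p_{k+1}=p_k/\rho$, so Lemma \ref{lem:fail}(a) applies.

With these steps, $\omega_{k,j}=\rho^j$ for $j<k$. Let $\tilde v_i=v_i$ for
$i\ge1$ and $\tilde v_i=0$ for $i\le0$. Then
\[
G_k=\sum_{j=1}^{m-1}v_{k-j}^2+e_k,\qquad
e_k=\sum_{j=1}^{m-1}(\rho^j-1)\tilde v_{k-j}^2 .
\]
If $v_j\le\vb$ for all $j<k$, then $G_k\le(\kappa-1)\vb^2$.

\medskip\noindent\emph{Even $m$.}
We add $v_j\ge v_{j-1}$, that is $u_j\ge u_{j-2}$, to the induction hypothesis.
All the claims hold for $j\le0$. Assume them for $j<k$. Equation \eqref{diff}
becomes
\[
(v_k-v_{k-1})(1-u_{k-1})=2v_{k-1}u_{k-1}-2v_{k-m}u_{k-m-1}+e_k-e_{k-1}.
\]
We have $e_k\ge e_{k-1}$ and $v_{k-1}\ge v_{k-m}\ge0$. Since $m$ is even, we
also have $u_{k-1}\ge u_{k-m-1}\ge0$. So $v_k\ge v_{k-1}$ and
$u_k\ge u_{k-2}\ge0$.

Next, $0\le u_{k-m}\le u_{k-2}\le\vb-u_{k-1}$, which gives
$u_{k-m}^2\le\vb(\vb-u_{k-1})$. Hence
\[
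E_k\le\eps+\kappa\vb^2-\vb u_{k-1}\le\vb(1-u_{k-1}),
\]
and so $v_k\le\vb$.

\medskip\noindent\emph{Odd $m\ge3$.}
Define
\[
P_k=2\sum_{j=1,3,\ldots,m-2}v_{k-j}u_{k-j-1},\qquad q_k=u_k-P_k .
\]
The identity
\begin{equation}\label{ident}
2v_iu_{i-1}=v_i^2-u_i^2+u_{i-1}^2
\end{equation}
gives $P_k+P_{k-1}=\sum_{j=1}^{m-1}v_{k-j}^2-u_{k-1}^2+u_{k-m}^2$. So
\eqref{rec} can be written as
\begin{equation}\label{qrec}
q_k+q_{k-1}=\eps+e_k+u_ku_{k-1}+2u_{k-1}^2\qquad(k\ge0).
\end{equation}
We add $q_j\ge0$ to the induction hypothesis. Again all the claims hold for
$j\le0$, and we assume them for $j<k$. First,
$v_k(1-\vb)\le\eps+\kappa\vb^2\le\vb(1-\vb)$, so $v_k\le\vb$. Next, subtracting
consecutive instances of \eqref{qrec} gives
\begin{equation}\label{qdiff}
(1-u_{k-1})(q_k-q_{k-2})
=e_k-e_{k-1}+u_{k-1}(P_k-P_{k-2})+2v_{k-1}(u_{k-1}-u_{k-2}).
\end{equation}
The three differences on the right satisfy
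\begin{align*}
e_k-e_{k-1}&=\sum_{j=1}^{m-1}(\rho^j-\rho^{j-1})\tilde v_{k-j}^2
-\eta\tilde v_{k-m}^2\ge-\eta\vb^2,\\
P_k-P_{k-2}&=2v_{k-1}u_{k-2}-2v_{k-m}u_{k-m-1}\ge-2\vb^2,\\
u_{k-1}-u_{k-2}&=(q_{k-1}+q_{k-2})-2q_{k-2}+P_{k-1}-P_{k-2}\\
&\ge\eps-2q_{k-2}-(m-1)\vb^2 .
\end{align*}
Since $0\le u_{k-1}\le v_{k-1}$, the right-hand side of \eqref{qdiff} is at
least
\[
-\eta\vb^2+2v_{k-1}(\eps-m\vb^2)-4v_{k-1}q_{k-2}.
\]
From $\vb\le1/(2m+2)$ we get $\eps-m\vb^2\ge\vb/(2m+2)\ge\eta\vb$. From
\eqref{rec} and $u_{k-2}\ge0$ we get $2v_{k-1}\ge2\eps=\vb$. So the first two
terms have a nonnegative sum. As $\vb\le1/8$, we conclude that
\[
q_k\ge\Big(1-\frac{4\vb}{1-\vb}\Big)q_{k-2}\ge0 .
\]
Finally $u_k=q_k+P_k\ge0$, which completes the induction.\qed

\section{Proof of Theorem \ref{thm:even}}\label{app:even}

We use the cylinders of \S\ref{sec:bracket}. Fix a power of two
$\tau_0\le(1-c_1)/3$. Prescribe $t_0=1$, $t_k=\tau_0$ for odd $k$, and
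$t_k=\tau_0/2$ for even $k\ge2$. Let $\eta>0$ be small in terms of $m$ and
$c_1$, and let $\eps\le\eta$. Implied constants below depend only on $m$
and $c_1$.

Suppose that $v_0,\ldots,v_k\le\eta$. For $j\le k$ we have
$u_{j-m}^2\le E_j\le2\eta$ and $\big||u_j|-|u_{j-1}|\big|\le\eta$, so
$u_j=O(\sqrt\eta)$. The weights \eqref{omega} are then bounded, so
$E_{k+1}=O(\eta)$ and $u_{k+1}=O(\sqrt\eta)$ as well. By induction, the
prescribed steplengths define a full tame cylinder of depth $k+1$.

We claim that $v_k>\eta$ for some $k$. Suppose not, and put
$S_N=\sum_{k=0}^Nv_k^2$. Since $v_k\ge\eps/2$, we have $S_N\to\infty$. By
\eqref{ident}, equation \eqref{rec} reads
\[
\tfrac12v_k^2+G_k=(u_k+u_{k-1})-\eps+\tfrac12(u_k^2-u_{k-1}^2)-u_{k-m}^2 .
\]
Multiply by $(-1)^k$ and sum. Up to boundary terms, the last two terms
contribute $\sum(-1)^ku_k^2$ and $-(-1)^m\sum(-1)^ku_k^2$. These cancel because
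$m$ is even. So
\begin{equation}\label{alt}
T_N:=\sum_{k=0}^N(-1)^k\big(\tfrac12v_k^2+G_k\big)=O(1).
\end{equation}

We now evaluate $T_N$ in another way. By \eqref{diff},
$|v_k-v_{k-1}|=O(\sqrt\eta)\sum_{j=1}^mv_{k-j}$, and hence
\begin{equation}\label{variation}
\sum_{k=1}^N|v_k^2-v_{k-1}^2|=O(\sqrt\eta)\,S_N .
\end{equation}
For $k>m$ we have $\sum_j\omega_{k,j}=\Omega_k+O(\sqrt\eta)$, where
\begin{equation}\label{Omega}
\Omega_k=\sum_{j=1}^{m-1}\ \prod_{l=k-j}^{k-1}\frac2{t_l}.
\end{equation}
Here $\Omega_k$ depends only on the parity of $k$. The products with $j$ even
are the same for both parities, and those with $j$ odd are twice as large when
$k$ is odd. So $\Omega_{\rm odd}-\Omega_{\rm even}\ge2$.

By \eqref{variation}, we may replace each $v_{k-j}^2$ in $T_N$ by $v_k^2$ at a
total cost of $O(\sqrt\eta)S_N+O(1)$. Up to an error of the same size, the sums
of $v_k^2$ over even and over odd $k$ both equal $S_N/2$. Therefore
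\[
T_N=\Big(\tfrac12(\Omega_{\rm even}-\Omega_{\rm odd})+O(\sqrt\eta)\Big)S_N+O(1).
\]
For small $\eta$ this tends to $-\infty$, contradicting \eqref{alt}.

Fix such an $\eta$, put $a_0=\eta^{-1/2}$, and let $k\ge1$ be the first index
with $v_k>\eta$. The cylinder of depth $k$ is full and tame. Instead of the
prescribed value of $t_k$, take a power of two $\tau_1\le\tau_0/2$ with
$\eta^2/(2\tau_1)>1+(1+c_2)/(1-c_2)$. It is returned by Algorithm 2 at the point
of the cylinder where $z_k=\varphi_k\tau_1$. Then
\[
v_{k+1}\ge\tfrac12E_{k+1}\ge\frac{\eta^2}{2\tau_1},\qquad\text{so}\qquad
u_{k+1}>\frac{1+c_2}{1-c_2},
\]
and the algorithm terminates at $x_{k+1}$.

For $j<k$ we have $p_{j+1}/\sigma_j=z_{j+1}(1-u_j)/2\ge\tau_1/8$, because
$z_{j+1}\ge t_{j+1}/2$. Also $p_{k+1}/\sigma_k=1-\varphi_k\ge\tau_1/8$. So every
step satisfies \eqref{gold} with $\tau=\tau_1/12$, and this number does not
depend on $a$.\qed

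\section{Proof of Lemma \ref{lem:return}}\label{app:return}

We weigh the number of pieces into which an interval is cut against their
expansion. This idea comes from the theory of piecewise expanding maps; see
\cite{LY73}. Below, $C$ and $\gamma$ denote positive constants that depend only
on $c_1$ and may change from line to line.

Fix an inner cylinder $I'$ of depth $k$, and write $J=J(I')$, $D=D(I')$ and
$\varphi=\varphi_k$. The child with steplength $t$ has
$D_{k+1}=t(1-u_k)D/2\le tD$.

\medskip\noindent\emph{The cells.}
The cells of the outputs $t\le1$ partition $(0,1)$. Call a cell \emph{regular}
if $\alpha\le\varphi t$. For $t<1$ we have $\beta=2t-\alpha$. So by
\eqref{cell}, a regular cell contains $[\varphi t,\varphi(2-\varphi)t)$; this
also holds for $t=1$. In particular its length is at least $\gamma t$.

An irregular cell has the form $[\alpha,\varphi\beta)$, with
$\varphi\beta<\varphi(2-\varphi)t<t$. If $z_k$ is slightly less than $\alpha$,
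the search makes the same trials up to the trial $\alpha$, and accepts it. So
the neighboring cell on the left is the cell of the steplength $\alpha$. Its
right endpoint equals its steplength, so it is regular.

Call $I'$ \emph{wide} if $J$ contains a regular cell, and \emph{narrow}
otherwise.

\medskip\noindent\emph{Narrow cylinders.}
No two irregular cells are adjacent, so a narrow cylinder has at most three
children. If it has three, the middle cell is irregular. Then, by \eqref{zmap},
$z_{k+1}$ has infimum zero on the child coming from the left cell, so that child
is a leaf or is wide. Hence at most two children are narrow inner cylinders.

An output $t<1$ has $\alpha<\varphi\beta$ and $\beta\le1$, so
$t\le(1+\varphi)/2$. Two distinct outputs therefore sum to at most
$(3+\varphi)/2$. By \eqref{lambda}, the sum of $D_{k+1}$ over the narrow inner
children is at most $\lambda D$. Over all children it is at most $3D$.

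\medskip\noindent\emph{Wide cylinders.}
Let $I'$ be wide and put $h=\sup J$. Then $J$ contains a regular cell with
$t\ge h/4$. This is clear if $\inf J>h/4$; otherwise take the cell of the power
of two in $[h/2,h)$. In particular $|J|\ge\gamma h$.

Every cell meeting $(0,h]$ has $t\le2h$, and so lies in $(0,2h)$. The regular
ones are disjoint and have lengths at least $\gamma t$. The steplength of an
irregular one is at most twice that of its left neighbor. So the steplengths of
all children sum to at most $Ch$, and the sum of $D_{k+1}$ over all children is
at most $C|I'|$.

We next show that a proportion at least $\gamma$ of $I'$ lies in leaves at most
three generations below $I'$. We pass to a child up to three times, stopping if
we meet a leaf, and each time we keep a proportion at least $\gamma$.
\begin{enumerate}
\item Take the regular cell with $t\ge h/4$. By \eqref{zmap}, on this child
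$z_{k+1}$ takes all values in $((1-\varphi)Z_{k+1},Z_{k+1}]$.
\item Take the power of two $t'\in[Z_{k+1}/2,Z_{k+1})$. The interval just found
and the cell of $t'$ both contain
$\big(\max(\varphi_{k+1},2-2\varphi)\,t',\ t'\big)$, whose length is at least
$\gamma$. On this child $z_{k+2}$ ranges over an interval with endpoints $0$ and
some $h'>0$.
\item Take the power of two in $[h'/2,h')$. Its whole cell lies in that
interval, so this child is full and is a leaf.
\end{enumerate}

\noindent\emph{Summation.}
Let $A_j$ be the total length of the wide inner cylinders $j$ generations below
$I$, and let $B_j$ be the sum of $D(I')$ over the narrow ones. Since the leaves
are disjoint, $\sum_jA_j\le3|I|/\gamma\le C\,D(I)$. We have shown that
$B_{j+1}\le\lambda B_j+CA_j$, so $\sum_jB_j\le C\,D(I)$ as well. The sum of
$D(I')$ over generation $j+1$ is at most $3B_j+CA_j$, which proves the stated
bound.

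Since $|I'|\le D(I')$ for inner cylinders, their total length in generation $j$
tends to zero. So almost every point of $I$ lies in a leaf.\qed

\section{Proof of Theorem \ref{thm:dim}}\label{app:dim}

We construct a Cantor set of values $p_0$. Long stretches of nearly unrestricted
steps make its dimension large, and occasional prescribed steps keep the slopes
small. The constants $\tau,L,N,\tau_1$ below are chosen independently of $\eps$,
which is taken small at the end.

\medskip\noindent\emph{Stages.}
Let $I$ be full and tame, so that $|I|$ is comparable to $D(I)$. A child with
steplength $t$ has $t\le Z_k/\varphi_k$, and its cell has length at most
$(1-\varphi_k)t$. So every leaf has length at most $\chi|I|$, where $\chi<1$ is
the maximum of $(1-\varphi_k)/\varphi_k$ over $|u_k|\le\bar u$. Choose $\zeta>0$
such that $\Lambda:=(1-\zeta)\chi^{s-1}>1$.

A \emph{stage} replaces $I$ by those leaves that are reached in at most $L$
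steps, all with steplength at least $\tau$. There are finitely many of them. We
bound what is lost using Lemma \ref{lem:return}. The total length of the inner
cylinders is nonincreasing from one generation to the next, so in generation $L$
it is at most $C\,D(I)/L$. A steplength below $\tau$ requires $z_k<\tau$, so
such steps account for a length at most $C\tau D(I)$. We may therefore fix $L$,
and a power of two $\tau\le(1-c_1)/3$, so that the retained leaves $I_j$ have
total length at least $(1-\zeta)|I|$. Then
\[
\sum_j|I_j|^s\ge(\chi|I|)^{s-1}\sum_j|I_j|\ge\Lambda|I|^s .
\]
We verify below that every cylinder in the construction is tame. The retained
leaves are then full, so stages can be repeated.

\medskip\noindent\emph{Rounds.}
Start from the cylinder defined by $t_0=1$ and $t_1=\cdots=t_m=\tau$. A
\emph{round} consists of $N$ stages followed, on each resulting cylinder, by
these prescribed steps:
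\begin{itemize}
\item $m$ or $m+1$ steps with steplength $\tau$;
\item one step, at an index $i$, with steplength $\tau_1\le\tau$, a power of
two;
\item $m$ more steps with steplength $\tau$.
\end{itemize}
The prescribed steps lead from full cylinders to full cylinders. The choice
between $m$ and $m+1$ lets us choose the parity of $i$.

A round has at most $NL+2m+2$ steps. Put $C_1=(L+2m+2)(7+m(2/\tau)^m)$, and let
$\tau_1$ be the largest power of two not exceeding $\min(\tau,1/(C_1N))$. Since
$D_{k+1}\ge t_kD_k/4$, the prescribed steps multiply the length of a cylinder by
at least $c/N$, with $c>0$ independent of $N$. Fix $N$ so that
$\Lambda^N(c/N)^s\ge1$. Then a round replaces $I$ by finitely many disjoint
intervals $I_j$ satisfying
\begin{equation}\label{cantor}
\sum_j|I_j|^s\ge|I|^s,\qquad\delta|I|\le|I_j|\le\chi|I|,
\end{equation}
for a fixed $\delta>0$.

\medskip\noindent\emph{Control of the slopes.}
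We show by induction that, for small $\eps$, the parities can be chosen so that
$|u_k|\le2\eps$ throughout. If this bound holds at all indices below $k$, then
\eqref{rec} gives $v_j=\eps+O(\eps^2)$ for $0\le j\le k$. Substituting this in
$v_k-\eps=v_ku_{k-1}+u_{k-m}^2+G_k$ gives, for $k>m$ and small $\eps$,
\[
v_k=\eps+\eps^2(\Omega_k+r_k),\qquad|r_k|\le7,
\]
with $\Omega_k$ as in \eqref{Omega}. Put $Q_k=(-1)^k(u_k-\eps/2)$. Then
$Q_0=\eps/2$ and
\[
Q_k-Q_{k-1}=(-1)^k(v_k-\eps).
\]
So the change in $Q_k$ over a round is $\eps^2\sum_k(-1)^k(\Omega_k+r_k)$.

In this sum, a product of $j$ factors from \eqref{Omega} contains $2/\tau_1$
exactly when $i<k\le i+j$, and it then equals $(2/\tau_1)(2/\tau)^{j-1}$. These
products contribute
\[
(-1)^{i+1}\,\frac2{\tau_1}\sum_{\substack{1\le j\le m-1\\ j\ \rm odd}}
\Big(\frac2\tau\Big)^{j-1},
\]
which has absolute value at least $2C_1N$. All the other terms together
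contribute at most $C_1N$ in absolute value. So the change over the round has
the sign of $(-1)^{i+1}$.

Choose the parity of $i$ so that this sign is opposite to that of $Q_k$ at the
start of the round (either parity will do if that value is zero). The total
variation of $Q_k$ within a round, and also before the first round, is at most
$C_2\eps^2$, with $C_2$ independent of $\eps$. Hence
$|Q_k|\le\eps/2+C_2\eps^2$ at the start of every round, and
$|Q_k|\le\eps/2+2C_2\eps^2\le\eps$ at all times. This gives $|u_k|\le3\eps/2$
and completes the induction.

Once $2\eps\le\bar u$, all the cylinders are tame. A point that survives all
rounds has an infinite run with $t_k\le1$ and
$\sigma_k\le\frac34\sigma_{k-1}$, so it fails by Lemma \ref{lem:fail}(a).

\medskip\noindent\emph{Dimension.}
Give the initial cylinder mass one, and in each round divide the mass of $I$
among the $I_j$ in proportion to $|I_j|^s$. By \eqref{cantor}, each interval $I$
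of the construction has mass $O(|I|^s)$. An arbitrary interval of small length
$\ell$ meets at most $2+1/\delta$ of the maximal construction intervals of
length at most $\ell$, because these are disjoint and longer than $\delta\ell$.
So it has mass $O(\ell^s)$. In particular the limiting measure has no atoms, so
the countably many endpoints can be ignored and the measure is carried by the
surviving points.

By the mass distribution principle \cite[Ch.~4]{Fal03}, a set carrying a
probability measure with this bound has Hausdorff dimension at least $s$. Since
$F$ contains the product of the surviving set with $\R^{n-1}$, the same
principle applied to a product measure gives dimension at least $n-1+s$.\qed

\end{document}
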